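\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\avg}{\textsc{Averaging}}
\newcommand{\planted}{\mathcal{G}_{2n,p,q}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bchi}{\bm{\chi}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\tp}{^{\intercal}}
\renewcommand{\leq}{\leqslant}
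\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

\title{\textbf{Clustered on Average:\\ A Short Proof that Averaging Detects Communities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \avg{} protocol, the nodes of a graph start from random signs,
repeatedly adopt the mean value of their neighbors, and choose a color from the
direction in which their value has just moved. Becchetti, Clementi, Natale,
Pasquale and Trevisan proved that this approximately recovers a hidden bisection
in logarithmic time. They gave one analysis for almost regular clustered graphs,
and a second, longer one for the stochastic block model within a constant factor
of the reconstruction threshold.

We obtain both theorems from one short argument. The argument needs the degrees
to be regular only in mean square, and this follows at once when the adjacency
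matrix is close to its expectation in spectral norm. We prove that norm bound as
well, so the only outside tools are elementary linear algebra, Sperner's theorem
and the scalar Chernoff bound. For the block model, the proof covers every
expected degree above $(1+\eta)\log n$, with no upper limit.
\end{abstract}

\section{Introduction}

Give each node of an undirected graph an independent random sign. In every
round, let all nodes simultaneously replace their values by the mean of their
neighbors' values. Call a node red if its value has just gone down, and blue
otherwise.

Becchetti, Clementi, Natale, Pasquale and Trevisan~\cite{BCNPT} introduced this
protocol and showed that, on a graph with two communities, the colors reveal the
communities after $\bigO(\log n)$ rounds. Their main result has two forms. The
first, \cite[Theorem~4.3]{BCNPT}, concerns graphs with a spectral gap in which
\emph{every} node has nearly the same degree and nearly the same number of
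neighbors across the cut.\footnote{Statement numbers and comparisons refer to
the arXiv version of~\cite{BCNPT}.} The second, \cite[Theorem~4.7]{BCNPT},
concerns the stochastic block model with expected internal and external degrees
$a$ and $b$. It bounds the fraction of misclassified nodes by
$\bigO((a+b)/(a-b)^2)$.

The first form does not imply the second, because the most atypical node of a
random graph costs a factor $\log n$ in the error. For this reason the block
model receives its own spectral analysis in~\cite{BCNPT}, which is the longest
proof in that paper.

\subsection{Our contributions}

We prove both forms, and show that the second spectral analysis can be dropped.

\paragraph{Reconstruction for graphs that are clustered on average.}
We replace the node-by-node regularity conditions by their mean-square versions,
and prove weak reconstruction under this weaker hypothesis
(Theorem~\ref{thm:main}). The proof has two steps. One expansion of the cut
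indicator in eigenvectors locates both the second eigenvalue and its eigenvector
(Lemma~\ref{lem:close}). The colors then follow the signs of this eigenvector
(Lemma~\ref{lem:colors}). The first form is a special case
(Corollary~\ref{cor:clustered}).

\paragraph{The stochastic block model as a special case.}
Let $A$ be the adjacency matrix and $B$ its expectation. The deviations of the
degrees from their mean are the entries of $(A-B)\bone$, so their mean square is
at most $\|A-B\|^2$. The same holds for the degrees across the cut. Moreover,
$B$ is positive semidefinite of rank two. It follows that all but two
eigenvalues of the transition matrix have absolute value at most $\|A-B\|$
divided by the minimum degree. These deterministic observations place the block
model under Theorem~\ref{thm:main} with no logarithmic loss, and give the second
form (Theorem~\ref{thm:sbm}). In particular, the dependence among the entries of
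the transition matrix never has to be addressed. The restriction
$a+b<n^{1/3-c}$ of~\cite{BCNPT} disappears together with the moment computations
that caused it.

The table shows what becomes of each ingredient of the original proof.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.53\textwidth}p{0.39\textwidth}}
\hline
In \cite{BCNPT} & Here\\
\hline
Fourth moments and covariances of degrees (Lemma D.6) & Not needed\\
Concentration of the normalized matrix (Lemma D.5) & Not needed\\
Second eigenvector analysis, by Davis--Kahan (Lemma 4.6) & Not needed\\
Imported bound on $\|A-B\|$ (Lemma D.4) & Proved by a row sum (Lemma~\ref{lem:norm})\\
Berry--Esseen theorem (Lemma B.2) & An antichain (Lemma~\ref{lem:erdos})\\
Cheeger's inequality & Cauchy--Schwarz along a path\\
\hline
\end{tabular}
\end{center}

\subsection{Related work and additional remarks}

\paragraph{Analyses of the averaging dynamics.}
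We keep two ideas of~\cite{BCNPT}. Subtracting consecutive states cancels the
first eigenvector, and a vector that nearly satisfies an eigenvalue equation is
close to an eigenvector (their Lemma~C.2). Later work treats an asynchronous
version of the process~\cite{BCMNPRT} and volume-regular graphs, whose leading
eigenvectors are exactly constant on the communities~\cite{BCPR}. Those results
have different hypotheses and conclusions from the two theorems considered here.
To control the random initial vector we use Erd\H{o}s's form of the
Littlewood--Offord inequality~\cite{Erdos}, with his proof; see also~\cite{BCPR}
for anti-concentration in the analysis of this dynamics.

\paragraph{Spectra of random graphs.}
The shortest earlier route to the block model theorem that we know of would
combine~\cite{BCNPT} with the work of Deng, Ling and Strohmer~\cite{DLS}. They
quote a bound on $\|A-B\|$, deduce concentration of the normalized Laplacian
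(with no upper limit on the degree), and use Weyl's inequality and a Davis--Kahan
theorem for generalized eigenproblems. Like them, we work with the pair formed
by the adjacency and degree matrices, but we need no approximation of the
Laplacian. For Erd\H{o}s--R\'enyi graphs, Hoffman, Kahle and Paquette~\cite{HKP}
already obtain the spectral gap of the Laplacian from adjacency and degree
estimates.

The bound $\|A-B\|=\bigO(\sqrt{a+b})$ for at least logarithmic degrees is well
known. It has been proved by the Kahn--Szemer\'edi method~\cite{FO,LR}, by
comparison of moments~\cite{BvH}, and by Grothendieck--Pietsch
factorization~\cite{LLV}. We include a proof so that no part of the difficulty
is left to a citation. It views the random matrix as a deterministic operator in
a basis of orthogonal polynomials. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti
and Wang~\cite{BKNPW} develop this approach to matrix concentration, using
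Hermite polynomials and creation and annihilation operators. Our computation is
a Bernoulli instance of it, and we claim neither the bound nor the method as new.

\section{Preliminaries}

\paragraph{Distributed block reconstruction.}
Throughout, $G$ is an undirected graph without isolated nodes on
$V=V_1\cup V_2$, where the \emph{communities} $V_1,V_2$ are disjoint and have
size $n\geq2$. A red/blue coloring is an \emph{$\epsilon$-weak reconstruction}
if, after discarding at most $2n\epsilon$ nodes, no color appears in both
communities. It is a \emph{strong reconstruction} if this holds with
$\epsilon=0$. Logarithms are natural, and \emph{w.h.p.}\ means with probability
$1-\bigO(n^{-c})$ for a constant $c>0$.

Let $A$ be the adjacency matrix, $d_u=\sum_vA_{uv}$ the degree of $u$, and $b_u$
the number of edges from $u$ to the other community. We write $\dmin$ for the
minimum degree, $D$ for the diagonal matrix of degrees, $P=D^{-1}A$ for the
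transition matrix, and $m=\sum_ud_u$. Loops are allowed, and $2n\leq m\leq
4n^2$.\footnote{The deterministic results also hold with parallel edges, in
$\bigO(\log m)$ rounds. This is $\bigO(\log n)$ for polynomially bounded
multiplicities. A bound on multiplicities is likewise implicit in the estimate
$1-\lambda_2\geq1/(2n^4)$ used in~\cite{BCNPT}.} The cut indicator is
$\bchi=\bone_{V_1}-\bone_{V_2}$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\avg{} protocol~\cite{BCNPT}:
\begin{description}
\item[Initialization:] Draw $\bx^{(0)}=\bx$ uniformly from $\{-1,1\}^V$.
\item[Round $t\geq1$:] Set $\bx^{(t)}=P\bx^{(t-1)}$. Node $u$ is red if
$\bx^{(t)}(u)<\bx^{(t-1)}(u)$, and blue otherwise.
\end{description}
\end{minipage}}
\end{center}

\paragraph{The spectrum of the transition matrix.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and put
$\langle\by,\bz\rangle_D=\by\tp D\bz$. The associated norm satisfies
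$\|\by\|_D^2\geq\dmin\|\by\|^2$, and every sign vector has $\|\by\|_D^2=m$.
The stochastic matrix $P$ is self-adjoint for this inner product, with Rayleigh
quotient $\by\tp A\by/\by\tp D\by$. It therefore has eigenvalues
$1=\lambda_1\geq\dots\geq\lambda_{2n}\geq-1$ and corresponding $D$-orthonormal
eigenvectors $\bv_1=\bone/\sqrt m,\bv_2,\dots,\bv_{2n}$. Define
\[
 \lambda=\max_{i\geq3}|\lambda_i|,\qquad
 \bff=\langle\bchi,\bv_2\rangle_D\,\bv_2,\qquad
 W=\{u\in V:\ \bchi(u)\bff(u)\geq1/2\}.
\]
Thus $\bff$ is the projection of $\bchi$ on the second eigenvector, and
$\|\bff\|_D^2\leq m$. The set $W$ consists of the nodes that $\bff$ places
clearly on the correct side.

\section{Strong reconstruction for regular graphs}

Our only lemma about the protocol says that it classifies the nodes of $W$
correctly. The lemma assumes no regularity, and we use it again in the next
section.

\begin{lemma}\label{lem:colors}
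Let $G$ be connected, with $|W|>n$, $\lambda_2>0$ and
$\lambda_2\geq(1+\delta)\lambda$ for some $\delta>0$. With probability at least
$1-1/\sqrt n$, in every round
\[
 t\geq T:=1+\frac{\log(8m^4)}{\log(1+\delta)}
\]
the nodes of $W\cap V_1$ have one color and the nodes of $W\cap V_2$ have the
other.
\end{lemma}

\begin{proof}
Expand $\bx$ in the eigenvectors. Since $I-P$ annihilates $\bv_1$,
\begin{equation}\label{eq:diff}
 \bx^{(t-1)}-\bx^{(t)}=P^{t-1}(I-P)\bx
 =\lambda_2^{t-1}(1-\lambda_2)\frac{\langle\bx,\bff\rangle_D}{\|\bff\|_D^2}\,\bff+\be^{(t)},
\end{equation}
where $\|\be^{(t)}\|_\infty\leq\|\be^{(t)}\|_D\leq2\lambda^{t-1}\sqrt m$.

The set $W$ meets both communities. Hence a simple path, with fewer than $2n$
edges, joins a node where $\bff\geq1/2$ to a node where $\bff\leq-1/2$. By
Cauchy--Schwarz along this path,
\[
 (1-\lambda_2)\|\bff\|_D^2=\bff\tp(D-A)\bff
 =\sum_{\{u,v\}}A_{uv}\bigl(\bff(u)-\bff(v)\bigr)^2\geq\frac1{2n},
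\]
so $1-\lambda_2\geq1/m^2$.

In the sum $\langle\bx,\bff\rangle_D=\sum_ud_u\bff(u)\bx(u)$, more than $n$ of
the coefficients $d_u\bff(u)$ have absolute value at least $1/2$. By Erd\H{o}s's
inequality (Lemma~\ref{lem:erdos}), $|\langle\bx,\bff\rangle_D|\geq1/2$ with
probability at least $1-1/\sqrt n$. On this event, the first term on the right
of~\eqref{eq:diff} has absolute value at least $\lambda_2^{t-1}/(4m^3)$ at each
$u\in W$. For $t\geq T$ this exceeds $2\lambda^{t-1}\sqrt m$, so
$\bx^{(t-1)}(u)-\bx^{(t)}(u)$ has the sign of
$\langle\bx,\bff\rangle_D\,\bchi(u)$.
\end{proof}

For constant $\delta$ we have $T=\bigO(\log n)$. The regular case,
\cite[Theorem~3.2]{BCNPT}, is immediate.

\begin{theorem}[Strong reconstruction]\label{thm:strong}
Let $G$ be connected, with $d_u=d$ and $b_u=b$ for all $u$. If
$1-2b/d>(1+\delta)\lambda$ for a constant $\delta>0$, then w.h.p.\ the coloring
is a strong reconstruction in every round from $T=\bigO(\log n)$ on.
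\end{theorem}

\begin{proof}
The vector $\bchi$ is orthogonal to $\bv_1$ and is an eigenvector of $P$ with
eigenvalue $1-2b/d>\lambda$. So $\lambda_2=1-2b/d>0$, $\bff=\bchi$ and $W=V$,
and Lemma~\ref{lem:colors} applies.
\end{proof}

\section{Weak reconstruction for non-regular graphs}

We measure irregularity in mean square, in units of the minimum degree.

\begin{definition}[Clustered on average]\label{def:avg}
Let $d>0$ and $b,\xi\geq0$. The graph $G$ is \emph{$(2n,d,b,\xi)$-clustered on
average} if
\[
 \frac1{2n}\sum_u(d_u-d)^2\leq(\xi\dmin)^2
 \qquad\text{and}\qquad
 \frac1{2n}\sum_u(b_u-b)^2\leq(\xi\dmin)^2 .
\]
We write $\nu=1-2b/d$.
\end{definition}

\begin{lemma}\label{lem:close}
Let $G$ be $(2n,d,b,\xi)$-clustered on average, with $\lambda<\nu$ and
$\xi\leq(\nu-\lambda_3)/11$. Then
\[
 \frac{|V\setminus W|}{2n}\leq\frac{52\,\xi^2}{(\nu-\lambda_3)^2}<\frac12
 \qquad\text{and}\qquad \lambda_2\geq\nu-9\xi .
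\]
\end{lemma}

\begin{proof}
Write $\bchi=\sum_ic_i\bv_i$ and put $K=2n\dmin\leq m$. The entry of
$(A-\nu D)\bchi$ at $u$ is
\[
 \bchi(u)(d_u-2b_u-\nu d_u)=\bchi(u)\bigl[(1-\nu)(d_u-d)-2(b_u-b)\bigr].
\]
As $0<\nu\leq1$, this vector has Euclidean norm at most $3\xi\dmin\sqrt{2n}$.
Therefore
\begin{equation}\label{eq:residual}
 \sum_i(\lambda_i-\nu)^2c_i^2=\|(P-\nu I)\bchi\|_D^2
 \leq\frac{\|(A-\nu D)\bchi\|^2}{\dmin}\leq9\xi^2K .
\end{equation}
The communities have equal size, so Cauchy--Schwarz gives
$c_1^2=\frac1m\bigl(\sum_u\bchi(u)(d_u-d)\bigr)^2\leq\xi^2K$. Using
$0<\nu-\lambda_3\leq2$, we get
\[
 \dmin\|\bchi-\bff\|^2\leq c_1^2+\sum_{i\geq3}c_i^2
 \leq\xi^2K+\frac{9\xi^2K}{(\nu-\lambda_3)^2}
 \leq\frac{13\,\xi^2K}{(\nu-\lambda_3)^2}.
\]
Each node outside $W$ contributes at least $1/4$ to $\|\bchi-\bff\|^2$, which
proves the first claim. Consequently $c_2^2=\|\bff\|_D^2\geq\dmin|W|/4\geq K/8$,
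and the term $i=2$ of~\eqref{eq:residual} gives $(\lambda_2-\nu)^2\leq72\xi^2$.
\end{proof}

\begin{theorem}[Weak reconstruction]\label{thm:main}
Let $G$ be connected and $(2n,d,b,\xi)$-clustered on average. Suppose that
$\lambda<\nu$, $\xi\leq(\nu-\lambda_3)/11$, and $\lambda_2\geq(1+\delta)\lambda$
for a constant $\delta>0$. With probability at least $1-1/\sqrt n$, the coloring
is a $52\xi^2/(\nu-\lambda_3)^2$-weak reconstruction in every round from
$T=\bigO(\log n)$ on.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:close} gives $|W|>n$ and $\lambda_2\geq\nu-9\xi>\lambda_3$. Since
also $\lambda_2\geq\lambda\geq-\lambda_3$, we have $\lambda_2>0$. Apply
Lemma~\ref{lem:colors} and discard $V\setminus W$, whose size is bounded in
Lemma~\ref{lem:close}.
\end{proof}

In~\cite{BCNPT}, a graph is called \emph{$(2n,d,b,\gamma)$-clustered} if
$|d_u-d|\leq\gamma d$ and $|b_u-b|\leq\gamma d$ for every node $u$. The
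following is \cite[Theorem~4.3]{BCNPT}, with explicit constants.

\begin{corollary}\label{cor:clustered}
Let $G$ be connected and $(2n,d,b,\gamma)$-clustered. Suppose that
$\lambda<\nu$, $\gamma\leq(\nu-\lambda_3)/22$, and
$\lambda_2\geq(1+\delta)\lambda$ for a constant $\delta>0$. Then w.h.p.\ the
coloring is a $208\gamma^2/(\nu-\lambda_3)^2$-weak reconstruction in every round
from $T=\bigO(\log n)$ on.
\end{corollary}

\begin{proof}
Here $\gamma\leq1/11$, so $\dmin\geq d/2$ and Theorem~\ref{thm:main} applies
with $\xi=2\gamma$.
\end{proof}

\subsection{Tight analysis for the stochastic block model}

Let $0\leq q<p\leq1$. In the random graph $\planted$ the edges are independent,
with probability $p$ inside a community and $q$ across the cut. Put $a=pn$,
$b=qn$ and $d=a+b$, so that $\nu=(a-b)/d>0$. As in the computations
of~\cite{BCNPT}, loops also have probability $p$, and the expected adjacency
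matrix is
\[
 B=\frac{d}{2n}\,\bone\bone\tp+\frac{a-b}{2n}\,\bchi\bchi\tp .
\]
The next lemma is deterministic. It shows that, for a connected graph, a single
ratio controls all the hypotheses of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:transfer}
Let $G$ be any graph, and put $\xi=\|A-B\|/\dmin$. Then $G$ is
$(2n,d,b,\xi)$-clustered on average, and $\lambda\leq\xi$.
\end{lemma}

\begin{proof}
Let $M=A-B$. We have $d_u-d=(M\bone)(u)$ for all $u$, and
$b_u-b=(M\bone_{V_{3-i}})(u)$ for $u\in V_i$. So both $\sum_u(d_u-d)^2$ and
$\sum_u(b_u-b)^2$ are at most $2n\|M\|^2$, which is the first claim.

Next, $|\by\tp M\by|\leq\|M\|\,\|\by\|^2\leq\xi\,\by\tp D\by$ for every $\by$.
Since $B$ is positive semidefinite, the quotient $\by\tp A\by/\by\tp D\by$ is
always at least $-\xi$. On the kernel of $B$, which has codimension two, it is
at most $\xi$. By the Courant--Fischer theorem, $\lambda_{2n}\geq-\xi$ and
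$\lambda_3\leq\xi$.
\end{proof}

\begin{theorem}[Stochastic block model]\label{thm:sbm}
Fix $\eta>0$, and let $G\sim\planted$ with $d\geq(1+\eta)\log n$ and
$b\geq\eta(\log n)/n$. Then w.h.p.\ the coloring is an $\bigO(d/(a-b)^2)$-weak
reconstruction in every round from $\bigO(\log n)$ on. The implied constants
depend only on $\eta$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:norm} and~\ref{lem:conn}, w.h.p.\ $G$ is connected,
$\|A-B\|=\bigO(\sqrt d)$ and $\dmin=\Omega(d)$. Thus $\xi=\|A-B\|/\dmin$
satisfies $(12\xi/\nu)^2=\bigO(d/(a-b)^2)$, and it suffices to obtain a
$(12\xi/\nu)^2$-weak reconstruction. If $\nu<12\xi$, every coloring is one.
Otherwise, Lemma~\ref{lem:transfer} gives $\lambda\leq\xi<\nu$ and
$\nu-\lambda_3\geq11\nu/12\geq11\xi$. Lemma~\ref{lem:close} then gives
$\lambda_2\geq\nu-9\xi\geq3\lambda$. So Theorem~\ref{thm:main} applies with
$\delta=2$, and its error is at most $52\,(12\xi/(11\nu))^2\leq(12\xi/\nu)^2$.
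\end{proof}

Deleting the loops preserves connectivity and changes each of $\|A-B\|$ and
$\dmin$ by at most $1$. The same proof therefore covers the model without loops.

\begin{remark}[Comparison of hypotheses]
Theorem~\ref{thm:sbm} has the conclusion of \cite[Theorem~4.7]{BCNPT}. That
theorem is stated for $(a-b)^2>cd>5\log n$ and $d<n^{1/3-c'}$, with unspecified
constants $c,c'$, and the lemmas in its proof assume $d>5\log n$. Our range of
degrees contains that range. It extends essentially down to $d=\log n$, below
which isolated nodes appear and the protocol is undefined.

A condition $b=\Omega((\log n)/n)$ appears in \cite[Corollary~4.5]{BCNPT}. It is
not repeated in their Theorem~4.7, whose proof nevertheless divides by
$1-\lambda_2$, and it cannot be omitted. To see this, fix a round and a graph
with no edge across the cut. The two communities are then colored independently.
Negating $\bx$ turns every red node blue, so each community is at least half
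blue with probability at least $1/2$. When both are, the coloring is not an
$\epsilon$-weak reconstruction for any $\epsilon<1/4$. In $\planted$ the failure
probability is thus at least $(1-q)^{n^2}/4$, which is $n^{-o(1)}$ when
$b=o((\log n)/n)$.
\end{remark}

\section{Beyond the block model: An outlook}

The randomness of the graph enters only through connectivity and the ratio
$\|A-B\|/\dmin$. The proof of Theorem~\ref{thm:sbm} therefore applies to any
model in which these two can be controlled, whether or not its edges are
independent. We have not optimized the constants, and, like~\cite{BCNPT}, we
reach the reconstruction threshold only up to a constant factor. We have also
not revisited their application of Theorem~\ref{thm:strong} to random regular
graphs, or their variant of the protocol for more than two communities.

\appendix
\begin{center}
\LARGE\textbf{Appendix}
\end{center}

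\section{The projection of the initial vector}

Sperner's theorem~\cite{Sperner} states that a family of subsets of an
$n$-element set, none of which contains another, has at most
$\binom n{\lfloor n/2\rfloor}$ members. This number is at most $2^n/\sqrt n$.

\begin{lemma}[Erd\H{o}s~\cite{Erdos}]\label{lem:erdos}
Suppose that at least $n$ of the real numbers $(w_u)_{u\in V}$ have absolute
value at least $1/2$. For a uniform sign vector $\bx$,
$\Prb\bigl(|\sum_uw_u\bx(u)|<1/2\bigr)\leq1/\sqrt n$.
\end{lemma}

\begin{proof}
Choose $n$ such indices and condition on the signs at all other indices. By
symmetry, assume that the chosen $w_u$ are positive. Changing a chosen sign from
$-1$ to $1$ raises the sum by at least $1$. So, among the sets of positive signs
that put the sum in $(-1/2,1/2)$, none contains another. Apply Sperner's theorem.
\end{proof}

\section{Stochastic block models}

\subsection{The adjacency matrix}

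\begin{lemma}\label{lem:norm}
If $G\sim\planted$ and $d\geq\log n$, then $\|A-B\|\leq15\sqrt d$ with
probability at least $1-2/n$.
\end{lemma}

\begin{proof}
Let $M=A-B$ and $k=\lceil\log n\rceil\leq2d$. For an unordered pair $e=uv$,
possibly a loop, let $p_e=B_{uv}$ and $\sigma_e=\sqrt{p_e(1-p_e)}\leq1/2$. Note
that $\sum_v\sigma_{uv}^2\leq d$. We ignore pairs with $\sigma_e=0$, on which
$M$ vanishes. The variables $\phi_e=M_{uv}/\sigma_e$ are independent, with mean
$0$ and variance $1$. Checking the two possible values of $A_{uv}$ shows that
\[
 M_{uv}\phi_e=\sigma_e+(1-2p_e)\phi_e .
\]
For a node $u$ and a set $F$ of pairs, let $[u,F]$ be the random vector that
equals $\prod_{e\in F}\phi_e$ at $u$ and $0$ elsewhere. These vectors are
orthonormal for the inner product $\Ex[\by\tp\bz]$, and
\[
 M[u,F]=\sum_{v:\,uv\notin F}\sigma_{uv}\,[v,F\cup\{uv\}]
 +\sum_{v:\,uv\in F}\sigma_{uv}\,[v,F\setminus\{uv\}]
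 +\sum_{v:\,uv\in F}(1-2p_{uv})\,[v,F].
\]
So multiplication by $M$ is described in this basis by a deterministic symmetric
matrix. Keep only its rows and columns with $|F|\leq k$. The result is
$U+U\tp+R$, where $U$ has the entry $\sigma_{uv}$ in row $(u,F)$ and column
$(v,F\cup\{uv\})$ for $uv\notin F$, and $R$ comes from the third sum.

The matrix $R$ is block diagonal, with one block for each $F$. A block has at
most $2k$ nonzero entries, all in $[-1,1]$, so $\|R\|\leq\sqrt{2k}$. The matrix
$UU\tp$ is symmetric and entrywise nonnegative, so its norm is at most its
largest row sum. The sum of row $(u,F)$ is at most
\[
 \sum_{v}\sigma_{uv}\Bigl(\sigma_{uv}+\sum_{w:\,vw\in F}\sigma_{vw}\Bigr)
 \leq d+\frac{2|F|}4\leq2d .
\]
Hence $\|U+U\tp+R\|\leq2\sqrt{2d}+\sqrt{2k}\leq5\sqrt d$.

Now $[u,\emptyset]$ is the $u$-th coordinate vector, and multiplying it $k$
times by $M$ never produces a set $F$ of more than $k$ pairs. As $M$ is
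symmetric, $\|M\|^k=\|M^k\|$ is at most the Frobenius norm of $M^k$. Therefore
\[
 \Ex\|M\|^{2k}\leq\sum_u\Ex\bigl\|M^k[u,\emptyset]\bigr\|^2\leq2n\,(5\sqrt d)^{2k}.
\]
By Markov's inequality, $\Prb(\|M\|>15\sqrt d)\leq2n\cdot9^{-k}\leq2/n$.
\end{proof}

\subsection{Minimum degree and connectivity}

The last lemma consists of two routine union bounds.

\begin{lemma}\label{lem:conn}
Under the hypotheses of Theorem~\ref{thm:sbm}, there is a constant
$\mu=\mu(\eta)>0$ such that w.h.p.\ $\dmin\geq\mu d$ and $G$ is connected.
\end{lemma}

\begin{proof}
Each degree is a sum of independent indicators with total mean $d$. For
$0<\mu<1$, the Chernoff bound gives
$\Prb(d_u\leq\mu d)\leq\exp(-(1-\mu+\mu\log\mu)d)$. For small enough $\mu$ this
is at most $n^{-1-\eta/2}$, and we sum over the $2n$ nodes.

For a nonempty proper subset $S\subset V$, let
$s_i=\min\{|S\cap V_i|,|V_i\setminus S|\}\leq n/2$ and $s=s_1+s_2$. If $s=0$,
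the cut defined by $S$ is $(V_1,V_2)$, and it has no edge with probability at
most $\exp(-bn)\leq n^{-\eta}$. In general, the cut separates $s_i(n-s_i)$ pairs
inside $V_i$ and at least $s_1(n-s_2)+s_2(n-s_1)$ pairs between the communities.
Its expected number of edges is thus at least $ds\max\{1-s/n,\,1/2\}$. At most
$4\binom{2n}s\leq4(6n/s)^s$ sets have a given value $s\geq1$. So the probability
that some cut with $s\geq1$ has no edge is at most
\[
 4\sum_{s=1}^{n}\Bigl(\frac{6n}s\,\exp\bigl(-d\max\{1-s/n,\,1/2\}\bigr)\Bigr)^{s}.
\]
The base of the power is $\bigO(n^{-\eta})$ for $s\leq n^{2/3}$, and at most
$6n^{-1/6}$ for larger $s$. The sum is therefore $n^{-\Omega(1)}$.
\end{proof}

\end{document}
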